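\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\SPDl}{\SPD^{\mathrm{Log}}_z}
\newcommand{\SYM}{\mathrm{SYM}}

\title{Sharp Stability and Convergence Rates for Diffusion Tensor Regularization\\ with Metric Double Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

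\begin{document}
\maketitle

\begin{abstract}
In this paper we analyze the restoration of diffusion tensor images with metric double integrals of order $s\in(0,1)$ and exponent $p\in(1,\infty)$. For the log-Euclidean metric and tensors with bounded logarithm, Frischauf, Melching and Scherzer proved that the minimizer is unique, and that it is stable and convergent in the weak topology. We prove a quantitative theorem in the strong topology for every separable Hadamard target, including the whole positive definite cone with the affine-invariant metric. The minimizer depends on the data in $L^p$ with H\"older exponent $\min\{p/2,2/p\}$. It has smoothness of order $\min\{1,sp/(p-1)\}$ up to a Lipschitz boundary (of every smaller order if $sp=p-1$), and denoising converges at order-optimal rates. Examples show that the exponents are sharp, and a converse theorem identifies the images for which a given rate is attained.
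\end{abstract}

\section{Introduction}

In this paper we determine how stable and how accurate the non-local regularization method of Frischauf, Melching and Scherzer \cite{FMS} for \emph{diffusion tensor images} is. Such an image is a function from a domain $\Omega\subset\R^n$ into a set $K$ of positive definite matrices, on which a metric $d$ has been chosen. The method goes back to Ciak, Melching and Scherzer \cite{CMS} and is modelled on the description of Sobolev spaces by Bourgain, Brezis and Mironescu \cite{BBM}. It was applied to tomography in \cite{MS}. For discrete variational models of manifold-valued images see \cite{WDS,BT}.

Let $v:\Omega\to K$ be noisy data, which are unavailable on a set $D\subset\Omega$. The roughness of an image $w$ is measured by
\begin{equation}\label{eq:phi}
\boxed{\Phi(w)=\Phi^l(w):=\int_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{n+sp}}\,\rho^l(x-y)\dd(x,y),}
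\end{equation}
where $\rho$ is a mollifier and $l\in\{0,1\}$. The restored image minimizes
\begin{equation}\label{eq:F}
\boxed{\F^{\alpha,v}(w):=\int_{\Omega\setminus D}d^p(w(x),v(x))\dd x+\alpha\Phi(w),\qquad\alpha>0.}
\end{equation}
One speaks of denoising if $D=\emptyset$ and of inpainting otherwise.

The main result of \cite{FMS} is existence, uniqueness, weak stability and weak convergence for the flat log-Euclidean metric on a compact set of tensors. It rests on compactness and gives neither a modulus of continuity nor an error estimate. We supply both, with optimal exponents, and we need neither flatness nor compactness. There are two main tools. A four-point inequality compares the functionals for two different data. A comparison of the minimizer with its own local averages shows that it is smoother than the energy $\Phi$ requires.

The closest earlier work outside of \cite{FMS,CMS} is the following.
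\begin{itemize}
\item Jost \cite{Jost} and Mayer \cite{Mayer} studied resolvents of convex functionals on Hadamard spaces. For $p=2$ and $D=\emptyset$ their theory gives a unique minimizer, which is non-expansive in the data in $L^2$. Kuwae \cite{Kuwae} constructed resolvents for $p\ge2$. The exponent $\min\{p/2,2/p\}$ is known from metric projections in linear $L^p$ spaces \cite{Bj}, and other four-point inequalities for powers of the distance are due to Sch\"otz \cite{Sch}.
\item For Euclidean targets, higher differentiability for the fractional $p$-Laplacian in the interior was proved by Brasco and Lindgren \cite{BL} and by Diening, Kim, Lee and Nowak \cite{DKLN}. The exponent $sp/(p-1)$ appears there, as does smoothness beyond first order, which we do not consider. Borthagaray, Li and Nochetto \cite{BLN} treat the scalar Dirichlet problem on Lipschitz domains by domain variations, following Savar\'e \cite{Sav}. Our estimate holds for curved targets and up to a boundary on which no values are prescribed.
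\item In linear spaces, optimal rates under Besov smoothness are obtained in \cite{WSH} by separating high and low frequencies, and in \cite{MH} by smoothing a solution of infinite energy. We use metric versions of both ideas. The model for converse and saturation results is the Hilbert space theory of Neubauer \cite{Neu}.
\end{itemize}

Section~\ref{sec:not} fixes the setting. In Section~\ref{sec:main} we recall the theorem of \cite{FMS} and state our two theorems, which are proved in Sections~\ref{sec:DT} and~\ref{sec:rates}. Section~\ref{sec:ex} contains the examples showing sharpness.

\section{Notation and Setting}\label{sec:not}

A \emph{Hadamard space} is a nonempty complete $\mathrm{CAT}(0)$ space. We write $x_t$, $t\in[0,1]$, for the geodesic from $x_0$ to $x_1$, and use this notation pointwise for functions. Open balls in $\R^n$ are denoted by $B_r(x)$, and $B_r:=B_r(0)$.

\begin{assumption}\label{ass}
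\begin{enumerate}
\item $\Omega\subset\R^n$ is a bounded, connected Lipschitz domain, $D\subset\Omega$ is measurable, and $A:=\Omega\setminus D$ has positive measure.
\item $1<p<\infty$, $p':=p/(p-1)$, $0<s<1$ and $l\in\{0,1\}$.
\item $\rho\in C_c^\infty(\R^n)$ is non-negative and radial with $\rho(0)>0$. We set $\rho^0:=1$.
\item $(K,d)$ is a separable Hadamard space.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. We put $k_0(h):=|h|^{-n-sp}$ and $k:=\rho^lk_0$. The constants $c,C>0$ depend only on $\Omega,p,s,l,\rho$, and on the parameters $\sigma,\gamma$ where these occur. In particular they do not depend on $K$, $\alpha$ or the data. The constants $c_p,C_p$ depend only on $p$.

The Lipschitz boundary enters only through the following standard construction, compare \cite{EG}.

\begin{lemma}\label{lem:V}
There are $V\in C_c^\infty(\R^n;\R^n)$ and $r_0\in(0,1]$ such that $B_{2r}(x+rV(x))\subset\Omega$ for all $x\in\Omega$ and $0<r\le r_0$.
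\end{lemma}

\begin{proof}
There are a finite open cover $(U_i)$ of $\overline\Omega$, vectors $\xi_i$ and $t_0>0$ such that $x+t(\xi_i+y)\in\Omega$ for $x\in\Omega\cap U_i$, $|y|<2$ and $0\le t\le t_0$. Indeed, in a boundary chart one takes a long vector in the inward graph direction. Let $\chi_i\in C_c^\infty(U_i)$ be a partition of unity on $\overline\Omega$, and $V:=\sum_i\chi_i\xi_i$. The point $x+r(V(x)+y)$ is reached from $x$ by adding the vectors $r\chi_i(x)(\xi_i+y)$ one at a time. For small $r$, uniformly in $x$, all intermediate points lie in every $U_i$ with $\chi_i(x)>0$. Hence they stay in $\Omega$.
\end{proof}

We fix $V$, put $\kappa:=3+\|V\|_\infty$, and decrease $r_0$ so that $r_0\operatorname{Lip}V\le1/2$ and $k\ge ck_0$ on $B_{r_0}$.

\subsection{Diffusion tensors}

Let $\SYM$ be the space of symmetric $m\times m$ matrices with the Frobenius norm, and $\SPD\subset\SYM$ the positive definite cone. The \emph{log-Euclidean} and the \emph{affine-invariant} metric are
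\[
d_{\rm LE}(P,P')=\|\Log P-\Log P'\|_F,\qquad d_{\rm AI}(P,P')=\|\Log(P^{-1/2}P'P^{-1/2})\|_F .
\]
Both turn $\SPD$ into a Hadamard space, and $d_{\rm LE}\le d_{\rm AI}$, see \cite[Chapter 6]{Bha}. The set $\SPDl:=\{P:\|\Log P\|_F\le z\}$ used in \cite{FMS} is a closed ball about the identity for both metrics. It is therefore convex and again a Hadamard space.

\subsection{Fractional Sobolev spaces}

\begin{definition}
The set $L^p(\Omega;K)$ consists of the Borel maps $u$, modulo null sets, with $d(u,o)\in L^p(\Omega)$ for some $o\in K$. It is complete under $d_p(u,w):=\|d(u,w)\|_{L^p(\Omega)}$. We also write $d_{p,A}(u,w):=\|d(u,w)\|_{L^p(A)}$ and
\[
W^{s,p}(\Omega;K):=\{u\in L^p(\Omega;K):\Phi^0(u)<\infty\}.
\]
For $r>0$ and $0<\sigma\le1$, with $x,y$ ranging over $\Omega$, we set
\begin{align*}
E_r(u)&:=\int_{|x-y|<r}d^p(u(x),u(y))\,k_0(x-y)\dd(x,y),\\
\omega_u(r)&:=\Big(r^{-n}\int_{|x-y|<r}d^p(u(x),u(y))\dd(x,y)\Big)^{1/p},\qquad
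[u]_\sigma:=\sup_{r>0}r^{-\sigma}\omega_u(r).
\end{align*}
The \emph{strong metric} on $W^{s,p}(\Omega;K)$ is $d_{s,p}:=d_p+\Delta$, where
\[
\Delta(u,w)^p:=\int_{\Omega\times\Omega}\sup_\varphi\big|\varphi(u(x))-\varphi(w(x))-\varphi(u(y))+\varphi(w(y))\big|^pk_0(x-y)\dd(x,y)
\]
and $\varphi$ runs through the $1$-Lipschitz functions $K\to\R$.
\end{definition}

For $K=\SPDl$ the sets $L^p$ and $W^{s,p}$ are those of \cite{FMS}. For Euclidean targets the condition $[u]_\sigma<\infty$ describes the Besov space $B^\sigma_{p,\infty}$ if $\sigma<1$, and $W^{1,p}$ if $\sigma=1$ \cite{BBM}.

The quantity $\Delta$ is the fractional Sobolev semi-norm of $u-w$ in the Lipschitz-free space over $K$. The supremum in its definition is at least $|d(u(x),u(y))-d(w(x),w(y))|^p$, so $\Phi$ is continuous for $d_{s,p}$. Moreover, $d_{s,p}$ dominates the $W^{s,p}$ distance after composition with any $1$-Lipschitz map into a Euclidean space. Thus, for both tensor metrics,
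\begin{equation}\label{eq:tensor}
\|\Log u-\Log w\|_{W^{s,p}}\le d_{s,p}(u,w),\qquad\text{and}\qquad \|u-w\|_{W^{s,p}}\le \mathrm e^z d_{s,p}(u,w)\ \text{ if }K=\SPDl .
\end{equation}

For real-valued $f$ we understand $\Phi(f)$ with the usual metric of $\R$. The next lemma holds for any separable metric space $K$.

\begin{lemma}\label{lem:basic}
Let $u,w\in L^p(\Omega;K)$, $f\in L^p(\Omega)$ and $r>0$.
\begin{enumerate}
\item[(a)] $\int_{\Omega\times\Omega}d^p(u(x),u(y))\dd(x,y)\le C\Phi(u)$, and $c\Phi^0(u)\le\Phi(u)\le C\Phi^0(u)$.
\item[(b)] $\|f\|_{L^p(\Omega)}^p\le C|A|^{-1}\big(\|f\|^p_{L^p(A)}+\Phi(f)\big)$.
\item[(c)] $r^{n/p}\omega_u(r)$ is non-decreasing in $r$, $|\omega_u(r)-\omega_w(r)|\le Cd_p(u,w)$, and
\[
r^{-sp}\omega_u(r)^p\le E_r(u)\le C\sum_{j\ge0}(2^{-j}r)^{-sp}\omega_u(2^{-j}r)^p .
\]
\item[(d)] $\Delta(u,w)^p\le C\big(E_r(u)+E_r(w)+r^{-sp}d_p(u,w)^p\big)$.
\item[(e)] If $s<\sigma\le1$ and $[u]_\sigma,[w]_\sigma\le M$, then $E_r(u)\le CM^pr^{(\sigma-s)p}$ and $\Delta(u,w)\le CM^{s/\sigma}d_p(u,w)^{1-s/\sigma}$.
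\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\Omega$ as a finite union of nonempty open sets $O_i$ of diameter less than $r_0/2$. Let $I_{ij}$ be the $L^p$ mean of $d(u(x),u(y))$ over $O_i\times O_j$. These numbers satisfy the triangle inequality, and $I_{ij}^p\le C\Phi(u)$ if $O_i$ meets $O_j$. Since $\Omega$ is connected, any two of the sets are joined by a chain of intersecting ones. This gives the first claim. The second follows because $k\le Ck_0$ and $k_0\le C(k+1)$.

(b) Integrate $|f(x)|^p\le2^{p-1}(|f(y)|^p+|f(x)-f(y)|^p)$ over $\Omega\times A$ and use (a).

(c) The last inequality follows by splitting $\{|x-y|<r\}$ into dyadic shells. The other claims follow from the definitions and the triangle inequality.

(d) The absolute value in the definition of $\Delta$ is bounded both by $d(u(x),u(y))+d(w(x),w(y))$ and by $d(u(x),w(x))+d(u(y),w(y))$. Use the first bound for $|x-y|<r$ and the second elsewhere.

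(e) Sum the series in (c), insert the result in (d), and optimize in $r$.
\end{proof}

\section{Metric double integral regularization on Hadamard spaces}\label{sec:main}

We first summarize the result to be improved.

\begin{theorem}[Frischauf, Melching, Scherzer \cite{FMS}]\label{thm:old}
Let $K=\SPDl$ and $d=d_{\rm LE}$. Then $\F^{\alpha,v}$ has exactly one minimizer. It depends continuously on $v\in L^p(\Omega;K)$ in the weak topology of $W^{s,p}$. For $D=\emptyset$ it converges weakly to the exact image $w^0\in W^{s,p}(\Omega;K)$ if $\alpha\to0$ and the noise level $\delta$ satisfies $\delta^p/\alpha\to0$. In both limits the energies $\Phi$ converge.
\end{theorem}

For $sp>n$ it is also sketched in \cite{FMS} that existence and uniqueness do not need the bound $z$. Our results involve the two exponents
\[
\boxed{\theta:=\min\{p/2,\,2/p\},\qquad \sigma_*:=\min\{1,\,sp'\}>s.}
\]

\begin{theorem}\label{thm:main}
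Let Assumption~\ref{ass} hold. Let $s<\sigma\le\sigma_*$, with $\sigma<1$ in the case $sp'=1$.
\begin{description}
\item[Existence and uniqueness:] For $v\in L^p(\Omega;K)$ and $\alpha>0$ the functional $\F^{\alpha,v}$ has exactly one minimizer $S_\alpha v\in W^{s,p}(\Omega;K)$. If $v|_A$ takes its values in a closed convex subset of $K$, then so does $S_\alpha v$.

\item[Regularity:] The minimizer $w=S_\alpha v$ satisfies
\begin{equation}\label{eq:regularity}
[w]_\sigma\le C\big(\Phi(w)^{1/p}+\alpha^{-1/(p-1)}d_{p,A}(w,v)\big).
\end{equation}

\item[Stability:] Let $w_i=S_\alpha v_i$ for $i=0,1$, $\delta:=d_{p,A}(v_0,v_1)$ and $R:=\delta+\inf_{o\in K}d_{p,A}(v_0,o)$. Then the pointwise distance $f=d(w_0,w_1)$ satisfies
\begin{equation}\label{eq:stab}
\big(\|f\|^p_{L^p(A)}+\alpha\Phi(f)\big)^{1/p}\le C_p\,R^{1-\theta}\delta^\theta .
\end{equation}
With $\theta_\sigma:=\theta(1-s/\sigma)$ and a constant $C'$ which also depends on $\alpha$ and $|A|$,
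\begin{equation}\label{eq:stab2}
d_p(w_0,w_1)\le C'R^{1-\theta}\delta^\theta,\qquad d_{s,p}(w_0,w_1)\le C'R^{1-\theta_\sigma}\delta^{\theta_\sigma}.
\end{equation}

\item[Convergence:] Let $w^0\in W^{s,p}(\Omega;K)$. Among the maps in $W^{s,p}(\Omega;K)$ that agree with $w^0$ on $A$, exactly one, $w^\dagger$, has least energy $\Phi$. If $\alpha_j\to0$ and $d_{p,A}(v_j,w^0)^p/\alpha_j\to0$, then $d_{s,p}(S_{\alpha_j}v_j,w^\dagger)\to0$.
\end{description}
\end{theorem}

\begin{theorem}\label{thm:rates}
Let Assumption~\ref{ass} hold and let $w^0,v\in L^p(\Omega;K)$.
\begin{description}
\item[Rates:] Let $0<\sigma\le1$, $\sigma<sp'$, $[w^0]_\sigma\le M$ and $d_{p,A}(v,w^0)\le\delta$. Let $\alpha=\lambda^{sp}$ with $0<\lambda\le r_0$, and suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:thick}
|A\cap B_\lambda(x)|\ge\gamma\lambda^n\qquad\text{for all }x\in\Omega .
\end{equation}
Then
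\begin{equation}\label{eq:rates}
d_p(S_\alpha v,w^0)\le C(\delta+M\lambda^\sigma),\qquad\text{and}\quad
d_{s,p}(S_\alpha v,w^0)\le C\lambda^{-s}(\delta+M\lambda^\sigma)\ \text{ if }\sigma>s .
\end{equation}
\item[Converse:] Let $D=\emptyset$ and $0<\sigma<\sigma_*$. Then $d_p(S_\alpha w^0,w^0)=O(\alpha^{\sigma/(sp)})$ as $\alpha\to0$ if and only if $[w^0]_\sigma<\infty$.
\item[Saturation:] If $D=\emptyset$ and $\liminf_{\alpha\to0}\alpha^{-1/(p-1)}d_p(S_\alpha w^0,w^0)=0$, then $w^0$ is constant.
\end{description}
\end{theorem}

Condition \eqref{eq:thick} allows scattered missing tensors. For denoising it holds with $\gamma=\gamma(\Omega)$, by Lemma~\ref{lem:V} with $r=\lambda/\kappa$. In that case, for $\sigma>s$ and small $\delta$, the choice $\alpha=(\delta/M)^{sp/\sigma}$ gives
\begin{equation}\label{eq:opt}
\boxed{d_{s,p}(S_\alpha v,w^0)\le CM^{s/\sigma}\delta^{1-s/\sigma}.}
\end{equation}
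Since $\alpha^{1/(p-1)}=\lambda^{sp'}$, saturation shows that \eqref{eq:rates} fails for $\sigma>sp'$.

\begin{remark}
Both theorems apply to $\SPD$ and to $\SPDl$ with either metric. By \eqref{eq:tensor} they give estimates in the ordinary $W^{s,p}$ norm, so they contain Theorem~\ref{thm:old}. For data in $\SPDl$ the constraint $w\in\SPDl$ has no effect on the minimizer. Most experiments in \cite{FMS} use $p=1.1$ and $s\in\{0.1,0.5\}$. Then $sp'>1$, so $\Log S_\alpha v\in W^{1,p}(\Omega;\SYM)$.

The convergence statement in \cite{FMS} names $w^0$ as the limit for inpainting as well. As the functional does not see the data on $D$, the limit has to be $w^\dagger$. The condition $|A|>0$ is needed because otherwise every constant is a minimizer.
\end{remark}

\section{Diffusion tensor regularization}\label{sec:DT}

In this section we prove Theorem~\ref{thm:main}. The arguments for existence and convergence follow familiar lines \cite{Jost,Mayer}. The main work lies in \eqref{eq:regularity} and \eqref{eq:stab}.

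\subsection{Metric calculus}

We use three known properties of a separable Hadamard space.
\begin{enumerate}
\item[(H1)] \emph{Reshetnyak's comparison} \cite[Section 2.1]{KS}. For $x_0,x_1,y_0,y_1\in K$ there are $\bar x_0,\bar x_1,\bar y_0,\bar y_1\in\R^2$ such that $|\bar x_0-\bar x_1|=d(x_0,x_1)$, $|\bar y_0-\bar y_1|=d(y_0,y_1)$, $|\bar x_i-\bar y_i|=d(x_i,y_i)$ for $i=0,1$, and $d(x_t,y_\tau)\le|\bar x_t-\bar y_\tau|$ for all $t,\tau\in[0,1]$. In particular $d$ and $\Phi$ are convex along geodesics.
\item[(H2)] \emph{Barycenters} \cite[Theorem 6.3]{Sturm}. Every probability measure $\mu$ on $K$ with finite first moment has a barycenter $b(\mu)$, and the barycenter of a point mass is its point. The distance $d(b(\mu),b(\nu))$ is at most the $1$-Wasserstein distance. The latter is the infimum of $\int d\dd\pi$ over couplings $\pi$ of $\mu$ and $\nu$. By Kantorovich--Rubinstein duality it is also the supremum of $\int\varphi\dd(\mu-\nu)$ over $1$-Lipschitz $\varphi$.
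\item[(H3)] The nearest point projection onto a nonempty closed convex set is $1$-Lipschitz \cite[Section 2]{Sturm}.
\end{enumerate}

For $a,t\ge0$ let $q(a,t):=(a+t)^{p-2}t^2$, with $q(0,0):=0$. Let $q_-(a,t)$ and $q_+(a,t)$ be the minimum and the maximum of $q(a,t)$ and $t^p$.

\begin{lemma}[Four-point inequalities]\label{lem:four}
Let $x_0,x_1,y_0,y_1\in K$. Put $a_i=d(x_i,y_i)$, $a=a_0+a_1$, $\xi=d(x_0,x_1)$ and $\zeta=d(y_0,y_1)$. Then
\begin{align}
2d^p(x_{1/2},y_{1/2})&\le a_0^p+a_1^p-c_p\,q_-(a,|\xi-\zeta|),\label{eq:four1}\\
d^p(x_{1/2},y_0)+d^p(x_{1/2},y_1)&\le a_0^p+a_1^p-c_p\,q_-(a,\xi)+C_p\,q_+(a,\zeta).\label{eq:four2}
\end{align}
\end{lemma}

\begin{proof}
For $X,Z\in\R^2$ let $Q(X,Z):=|X+Z/2|^p+|X-Z/2|^p-2|X|^p$. We have
\begin{equation}\label{eq:Q}
c_p\,q(|X|,|Z|)\le Q(X,Z)\le C_p\,q(|X|,|Z|).
\end{equation}
For $|Z|<|X|$ this is Taylor's formula, since the Hessian of $|\cdot|^p$ has the eigenvalues $p|\cdot|^{p-2}$ and $p(p-1)|\cdot|^{p-2}$. For $|X|\le|Z|$ it follows by homogeneity, since both functions are continuous and positive on the compact set $\{|X|\le|Z|=1\}$.

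With the points from (H1) let
\[
X=\bar y_{1/2}-\bar x_{1/2},\qquad Y=\bar y_1-\bar y_0,\qquad Z=Y-(\bar x_1-\bar x_0).
\]
Then $a_0^p+a_1^p=2|X|^p+Q(X,Z)$. The left side of \eqref{eq:four1} is at most $2|X|^p$, and that of \eqref{eq:four2} is at most $2|X|^p+Q(X,Y)$. Since $0<t\,\partial_t\log q\le\max\{p,2\}$, the function $q$ is increasing and doubling in $t$. From $|Y|=\zeta$ and $|\xi-\zeta|\le|Z|$ we therefore get
\[
q(|X|,|\xi-\zeta|)\le q(|X|,|Z|),\qquad q(|X|,\xi)\le C_p\big(q(|X|,|Z|)+q(|X|,\zeta)\big).
\]
Finally, $q$ is monotone in its first variable and $0\le|X|\le a$, so $q_-(a,t)\le q(|X|,t)\le q_+(a,t)$. Together with \eqref{eq:Q} this proves both claims.
\end{proof}

\begin{lemma}\label{lem:mid}
Let $u_0,u_1\in W^{s,p}(\Omega;K)$, $v_0,v_1\in L^p(\Omega;K)$ and $R>0$. Suppose that $\F^{\alpha,v_i}(u_i)\le R^p$ for $i=0,1$ and $\delta:=d_{p,A}(v_0,v_1)\le R$. Put $f=d(u_0,u_1)$ and $H=(\|f\|_{L^p(A)}^p+\alpha\Phi(f))^{1/p}$. Then
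\[
c_pR^p\Big(\frac HR\Big)^{\max\{p,2\}}\le\sum_{i=0}^1\big(\F^{\alpha,v_i}(u_i)-\F^{\alpha,v_i}(u_{1/2})\big)+C_pR^p\Big(\frac\delta R\Big)^{\min\{p,2\}}.
\]
\end{lemma}

\begin{proof}
On the disjoint union of $A$ and $\Omega\times\Omega$ let $\mu$ be the measure given by $\mathrm dx$ on the first part and by $\alpha k(x-y)\dd(x,y)$ on the second. On $A$ apply \eqref{eq:four2} to $u_0(x),u_1(x),v_0(x),v_1(x)$, and put $t=f(x)$. On $\Omega\times\Omega$ apply \eqref{eq:four1} to $u_0(x),u_1(x),u_0(y),u_1(y)$, and put $t=|f(x)-f(y)|$. Integration shows that the sum in the assertion is at least
\[
c_p\int q_-(a,t)\dd\mu-C_p\int_Aq_+(a,\zeta)\dd x,\qquad\zeta=d(v_0,v_1).
\]
Here $\|a\|_{L^p(\mu)}\le2R$ and $\|t\|_{L^p(\mu)}=H$. We have $H\le3R$, because $t\le a+\zeta$ on $A$ and $t\le a$ on $\Omega\times\Omega$.

If $p\ge2$, the first integral equals $H^p$, and the second is at most $(3R)^{p-2}\delta^2$ by H\"older's inequality. If $p<2$, the second integral equals $\delta^p$. H\"older's inequality applied to $t^p=q_-(a,t)^{p/2}(a+t)^{p(2-p)/2}$ then gives $H^2\le(5R)^{2-p}\int q_-(a,t)\dd\mu$.
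\end{proof}

\subsection{Existence and uniqueness}

By Fatou's lemma $\Phi$ and $\F^{\alpha,v}$ are lower semi-continuous on $L^p(\Omega;K)$, and they are finite at constants. Let $(u_j)$ be a minimizing sequence. Apply Lemma~\ref{lem:mid} to two of its members, with $v_0=v_1=v$ and a fixed large $R$. Then $H\to0$ as both indices tend to infinity. By Lemma~\ref{lem:basic}(b) the sequence is Cauchy for $d_p$, and its limit is a minimizer. For two minimizers the same lemmas give $H=0$ and then $f=0$ on $\Omega$.

If $v|_A$ takes its values in a closed convex set, composition with the projection onto this set does not increase $\F^{\alpha,v}$, by (H3). By uniqueness it leaves $S_\alpha v$ unchanged. \qed

\medskip
We record a consequence of minimality. Let $w=S_\alpha v$ and
\[
\Lambda:=\alpha^{-1/(p-1)}d_{p,A}(w,v).
\]
On the geodesic $w_t$ from $w$ to $u\in W^{s,p}(\Omega;K)$ we have $\Phi(w_t)\le(1-t)\Phi(w)+t\Phi(u)$ and $d_{p,A}(w_t,v)\le d_{p,A}(w,v)+t\,d_p(w,u)$. Insert this in $\F^{\alpha,v}(w)\le\F^{\alpha,v}(w_t)$, divide by $t$ and let $t\to0$. The result is
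\begin{equation}\label{eq:slope}
\Phi(w)-\Phi(u)\le p\,\Lambda^{p-1}d_p(w,u).
\end{equation}

\subsection{Regularity}

We test \eqref{eq:slope} with a smoothed copy of $w$. Smoothing by barycenters is an idea of Karcher \cite{Kar}. What matters here is that it increases the energy at no scale, apart from a relative error $O(r)$ caused by the boundary.

Let $u\in L^p(\Omega;K)$, $0<r\le r_0$ and $T:=\mathrm{id}+rV$, which is a diffeomorphism of $\R^n$. For $x\in T\Omega$ let $\tilde u(x)$ be the barycenter of the image under $u$ of the normalized Lebesgue measure on $B_r(x)$. Put $u^r:=\tilde u\circ T$ on $\Omega$, and
\[
G(h):=\int_{\{x:\,x,\,x+h\in\Omega\}}d^p(u(x+h),u(x))\dd x,\qquad
\tilde G(h):=\int_{\{x:\,x,\,x+h\in T\Omega\}}d^p(\tilde u(x+h),\tilde u(x))\dd x .
\]
Let $L\in(0,2]$ be the length of the chord of $B_1$, in a fixed direction, through a uniformly distributed point of $B_1$. Its law does not depend on the direction. By Fubini's theorem $\PP(L\le\tau)\le c_n\tau$ for all $\tau>0$, where $c_n$ is the ratio of the volumes of the unit balls of $\R^{n-1}$ and $\R^n$.

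\begin{lemma}[Smoothing]\label{lem:smooth}
The map $u^r$ is continuous, and:
\begin{enumerate}
\item[(i)] $d_p(u^r,u)\le C\omega_u(\kappa r)$;
\item[(ii)] $\tilde G(h)\le G(h)$ for all $h$;
\item[(iii)] $\tilde G(h)\le C(|h|/r)^p\,\omega_u(\kappa r)^p$ for $|h|\le r$;
\item[(iv)] $\tilde G(te)\le t^p\,\EE[(rL)^{-p}G(rLe)]$ for $|e|=1$ and $0<t\le r$;
\item[(v)] $\Phi(u^r)\le\int\tilde Gk\dd h+Cr\Phi(u)$;
\item[(vi)] $\omega_{u^r}(t)^p\le Ct^{-n}\int_{B_{2t}}\tilde G\dd h$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (H2) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
d^p(\tilde u(x),o)\le\frac1{|B_r|}\int_{B_r(x)}d^p(u(x'),o)\dd x'\qquad\text{for all }o\in K .
\end{equation}
Using this at the point $Tx$ with $o=u(x)$ gives (i). Coupling the two balls by translation shows that $d^p(\tilde u(x+h),\tilde u(x))$ is at most the mean of $d^p(u(x+y+h),u(x+y))$ over $y\in B_r$. Integration in $x$ gives (ii).

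For $|h|\le r$ let $\Sigma\subset B_{2r}$ be the symmetric difference of $B_r(h)$ and $B_r$. Then $|\Sigma|/|B_r|\le C|h|/r$. The dual form of (H2), with $\varphi$ normalized by $\varphi(\tilde u(x))=0$, yields
\[
d(\tilde u(x+h),\tilde u(x))\le\frac1{|B_r|}\int_\Sigma d(u(x+y),\tilde u(x))\dd y .
\]
This proves continuity. For every $y\in B_{2r}$, \eqref{eq:jensen} gives $\int_{T\Omega}d^p(u(x+y),\tilde u(x))\dd x\le C\omega_u(3r)^p$. Now (iii) follows from Minkowski's inequality and Lemma~\ref{lem:basic}(c).

For (iv) we decompose $B_r$ into chords parallel to $e$. They are indexed by $y\in B':=B_r\cap e^\perp$ and have length $\ell_y=2(r^2-|y|^2)^{1/2}$. On each line we use the identity
\[
\int_{t-\ell/2}^{t+\ell/2}\psi-\int_{-\ell/2}^{\ell/2}\psi=\int_0^t\big(\psi(\tau+\ell/2)-\psi(\tau-\ell/2)\big)\dd\tau
\]
for the restriction $\psi$ of $\varphi\circ u$. The dual form of (H2) gives
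\[
\frac{d(\tilde u(x+te),\tilde u(x))}{t}\le\int_{B'}\int_0^t\frac{d\big(u(x+y+(\tau+\ell_y/2)e),\,u(x+y+(\tau-\ell_y/2)e)\big)}{\ell_y}\,\frac{\mathrm d\tau}t\,\frac{\ell_y\dd y}{|B_r|}.
\]
All arguments of $u$ lie in $B_{2r}(x)\subset\Omega$. The measure $\ell_y\dd y/|B_r|$ is a probability measure under which $\ell_y$ has the law of $rL$. (For $n=1$ it is a point mass and $L=2$.) Jensen's inequality and integration in $x$ give (iv).

For (v) and (vi) substitute $x'=Tx$, $y'=Ty$. The Jacobian of $T^{-1}$ is at most $1+Cr$. The vector $h=x'-y'$ satisfies $|h-(x-y)|\le r\operatorname{Lip}(V)|x-y|\le|x-y|/2$. This gives (vi). As $\rho$ is Lipschitz and $\Omega$ is bounded, it also gives $k(x-y)\le k(h)+Crk_0(h)$. Hence
\[
\Phi(u^r)\le\int\tilde Gk\dd h+Cr\int\tilde Gk_0\dd h .
\]
By (ii) and Lemma~\ref{lem:basic}(a) the last integral is at most $\Phi^0(u)\le C\Phi(u)$.
\end{proof}

\begin{lemma}\label{lem:decay}
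Let $w=S_\alpha v$, $0<r\le r_0$ and $0<\eta\le1$, and form $G,\tilde G$ with $u=w$. Then
\begin{align}
E_{\eta r}(w)&\le\int_{B_{\eta r}}\tilde Gk_0\dd h+C\big(r\Phi(w)+\Lambda^{p-1}\omega_w(\kappa r)\big),\label{eq:key}\\
\omega_w(\eta r)&\le C\eta\,\omega_w(\kappa r)+C\eta^{-1/(p-1)}\big(r^{s+1/p}\Phi(w)^{1/p}+r^{sp'}\Lambda\big).\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
We have $\Phi(w)=\int Gk\dd h$. By Lemma~\ref{lem:smooth}(v), \eqref{eq:slope} and Lemma~\ref{lem:smooth}(i),
\[
\int(G-\tilde G)k\dd h\le\Phi(w)-\Phi(w^r)+Cr\Phi(w)\le C\big(\Lambda^{p-1}\omega_w(\kappa r)+r\Phi(w)\big).
\]
The integrand is non-negative by Lemma~\ref{lem:smooth}(ii). Restricting the integral to $B_{\eta r}$, where $k\ge ck_0$, gives \eqref{eq:key}. Multiply \eqref{eq:key} by $(\eta r)^{sp}$ and use Lemma~\ref{lem:basic}(c) and Lemma~\ref{lem:smooth}(iii). This yields
\[
\omega_w(\eta r)^p\le C\eta^p\omega_w(\kappa r)^p+Cr^{sp+1}\Phi(w)+Cr^{sp}\Lambda^{p-1}\omega_w(\kappa r).
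\]
By Young's inequality the last term is at most $C\eta^p\omega_w(\kappa r)^p+C\eta^{-p'}(r^{sp'}\Lambda)^p$. This proves \eqref{eq:decay}.
\end{proof}

\begin{lemma}[Iteration]\label{lem:iter}
Let $0<\sigma<1$, $N\ge0$ and $u\in L^p(\Omega;K)$. Suppose that
\[
\omega_u(\eta r)\le C\eta\,\omega_u(\kappa r)+\eta^{-1/(p-1)}Nr^\sigma\qquad\text{for all }0<\eta\le1,\ 0<r\le r_0 .
\]
Then $[u]_\sigma\le C(N+I)$, where $I^p=\int_{\Omega\times\Omega}d^p(u(x),u(y))\dd(x,y)$.
\end{lemma}

\begin{proof}
Fix $\eta$ with $C\eta^{1-\sigma}\kappa^\sigma\le1/2$. The function $\psi(t)=t^{-\sigma}\omega_u(t)$ satisfies $\psi(t)\le\frac12\psi(\kappa t/\eta)+CN$ for $t\le\eta r_0$, and $\psi(t)\le CI$ for $t>\eta r_0$. Apply the first inequality repeatedly until the second one is available.
\end{proof}

\begin{proof}[Proof of \eqref{eq:regularity}]
Put $N=\Phi(w)^{1/p}+\Lambda$.

\textbf{Case 1: $\sigma<1$.} The number $s+1/p=\frac1{p'}\,sp'+\frac1p$ is a convex combination of $sp'$ and $1$. Hence
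\begin{equation}\label{eq:exponents}
\sigma_*\le s+1/p .
\end{equation}
So the bracket in \eqref{eq:decay} is at most $Nr^\sigma$. Lemma~\ref{lem:iter} and Lemma~\ref{lem:basic}(a) give $[w]_\sigma\le CN$.

\textbf{Case 2: $\sigma=1<sp'$.} Here the constant in front of $\eta$ in \eqref{eq:decay} prevents the iteration. We use instead that Lemma~\ref{lem:smooth}(iv) holds with constant one. Put $\beta=p(1-s)$, so that $\beta<1$, and fix $\sigma_0\in(\max\{s,\beta\},1)$. By Case 1, $[w]_{\sigma_0}\le CN$. Define
\[
g(t):=t^{-p}\int_{\mathbb S^{n-1}}G(te)\dd e,\qquad\text{so that}\qquad E_t(w)=\int_0^tg(\tau)\tau^{\beta-1}\dd\tau .
\]
Let $\eta=\min\{1,1/(2c_n)\}$, and let $U$ be a random variable with $\PP(U\le\tau)=(\tau/\eta)^\beta$ for $0\le\tau\le\eta$. Multiply \eqref{eq:key} by $\beta(\eta r)^{-\beta}$ and apply Lemma~\ref{lem:smooth}(iv). We obtain
\begin{equation}\label{eq:compare}
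\EE\,g(rU)\le\EE\,g(rL)+CN^pr^{\sigma_0-\beta}\qquad\text{for }0<r\le r_0 .
\end{equation}
A decomposition into dyadic shells shows that
\[
\Gamma(t):=\int_t^\infty g(\tau)\frac{\mathrm d\tau}\tau=\int_{|h|\ge t}\frac{G(h)}{|h|^{n+p}}\dd h\le C\sum_{j\ge1}(2^jt)^{-p}\omega_w(2^jt)^p\le CN^pt^{-p(1-\sigma_0)} .
\]
Since $p(1-\sigma_0)<\beta<1$, both $U$ and $L$ have a finite moment of order $-p(1-\sigma_0)$. Thus $\EE\,\Gamma(tU)$ and $\EE\,\Gamma(tL)$ are finite for every $t>0$, and $\EE\,\Gamma(r_0U)\le CN^p$.

Now integrate \eqref{eq:compare} against $\mathrm dr/r$ over $(\ve,r_0)$, where $0<\ve<r_0$. As $\sigma_0>\beta$,
\[
\EE\,\Gamma(\ve U)-\EE\,\Gamma(\ve L)\le\EE\,\Gamma(r_0U)-\EE\,\Gamma(r_0L)+CN^p\le CN^p .
\]
By Fubini's theorem the left side equals
\[
\int_0^\infty\big[\PP(\ve U\le\tau)-\PP(\ve L\le\tau)\big]\,g(\tau)\frac{\mathrm d\tau}\tau .
\]
Put $t=\eta\ve$. For $\tau\ge t$ the first probability is one, so the bracket is non-negative. For $\tau<t$ the bracket is at least $(\tau/t)^\beta-\frac12\tau/t\ge\frac12(\tau/t)^\beta$. Therefore $E_t(w)\le CN^pt^\beta$, and
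\[
\omega_w(t)^p\le t^{sp}E_t(w)\le CN^pt^p\qquad\text{for }t<\eta r_0 .
\]
For larger $t$ the bound $\omega_w(t)\le CNt$ follows from Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Stability}

If $\delta=0$, then $w_0=w_1$ by uniqueness. Let $\delta>0$. Comparison with constant maps gives $\F^{\alpha,v_i}(w_i)\le R^p$ for $i=0,1$. In Lemma~\ref{lem:mid} with $u_i=w_i$ the sum is non-positive by minimality. Since $\theta=\min\{p,2\}/\max\{p,2\}$, this proves \eqref{eq:stab}.

Lemma~\ref{lem:basic}(b) now gives the first estimate in \eqref{eq:stab2}. By \eqref{eq:regularity} we have $[w_i]_\sigma\le C(\alpha^{-1/p}+\alpha^{-1/(p-1)})R$. The second estimate follows from the first, Lemma~\ref{lem:basic}(e) and $\delta\le R$. \qed

\begin{remark}
For $d=d_{\rm LE}$ no exponent is lost in the Sobolev norm. In Lemma~\ref{lem:four} one may use the logarithms as comparison points, because \eqref{eq:Q} holds in every Euclidean space, and keep $|Z|\le a$ in place of $|\xi-\zeta|$ in \eqref{eq:four1}. Then Lemma~\ref{lem:mid} and \eqref{eq:stab} hold for the matrix-valued difference of the logarithms in place of $f$. Hence
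\[
\|\Log w_0-\Log w_1\|_{W^{s,p}}\le C'R^{1-\theta}\delta^\theta .
\]
\end{remark}

\subsection{Convergence}

For $\ve\ge0$ let $\mu(\ve)$ be the infimum of $\Phi(u)$ over all $u\in W^{s,p}(\Omega;K)$ with $d_{p,A}(u,w^0)\le\ve$. Then $\mu_0:=\lim_{\ve\searrow0}\mu(\ve)\le\mu(0)\le\Phi(w^0)$. Call a sequence $(u_j)$ in $W^{s,p}(\Omega;K)$ \emph{admissible} if $d_{p,A}(u_j,w^0)\to0$ and $\limsup_j\Phi(u_j)\le\mu_0$. Such sequences exist by the definition of $\mu_0$.

Let $(u_j)$ be admissible, and let $u_{ij}$ be the pointwise midpoint of $u_i$ and $u_j$. As $i,j\to\infty$ we have $d_{p,A}(u_{ij},w^0)\to0$, and hence $\liminf\Phi(u_{ij})\ge\mu_0$. Apply Lemma~\ref{lem:mid} to $u_i,u_j$, with these maps also serving as data, with $\alpha=1$, and with a fixed large $R$. The sum in that lemma is at most $\Phi(u_i)+\Phi(u_j)-2\Phi(u_{ij})$, so $H\to0$. By Lemma~\ref{lem:basic}(b) the sequence converges for $d_p$.

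Its limit agrees with $w^0$ on $A$ and has energy at most $\mu_0$. Thus $\mu_0=\mu(0)$, and this infimum is attained. Interlacing two admissible sequences gives an admissible sequence, so they all have the same limit $w^\dagger$. Applied to constant sequences, this shows that $w^\dagger$ is the only map attaining $\mu(0)$.

The maps $w_j=S_{\alpha_j}v_j$ satisfy
\[
d_{p,A}(w_j,v_j)^p+\alpha_j\Phi(w_j)\le d_{p,A}(w^0,v_j)^p+\alpha_j\Phi(w^\dagger),
\]
so they form an admissible sequence. Hence $d_p(w_j,w^\dagger)\to0$ and, by lower semi-continuity, $\Phi(w_j)\to\Phi(w^\dagger)$. Fix $r\le r_0$. The part of $\Phi$ coming from $|x-y|\ge r$ is continuous for $d_p$, so the remaining part of $\Phi(w_j)$ converges as well. It follows that $\limsup_jE_r(w_j)\le CE_r(w^\dagger)$. By Lemma~\ref{lem:basic}(d), $\limsup_j\Delta(w_j,w^\dagger)^p\le CE_r(w^\dagger)$, which tends to zero with $r$. This completes the proof of Theorem~\ref{thm:main}. \qed

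\section{Convergence rates}\label{sec:rates}

In this section we prove Theorem~\ref{thm:rates}.

\subsection{Error estimates}

Let $u=w^0$ if $\sigma>s$. If $\sigma\le s$, let $u=(w^0)^\lambda$ be the map from Lemma~\ref{lem:smooth}. We claim that
\begin{equation}\label{eq:u}
d_p(u,w^0)\le CM\lambda^\sigma,\qquad[u]_\sigma\le CM,\qquad\alpha E_\lambda(u)\le C(M\lambda^\sigma)^p .
\end{equation}
For $\sigma>s$ this is Lemma~\ref{lem:basic}(e). For $\sigma\le s$ the first two bounds follow from parts (i), (ii) and (vi) of Lemma~\ref{lem:smooth}. Parts (iii) and (vi) give $\omega_u(t)\le CM\lambda^{\sigma-1}t$ for $t\le\lambda/2$, and the second bound extends this to $t\le\lambda$. The third bound now follows from Lemma~\ref{lem:basic}(c). In particular $u\in W^{s,p}(\Omega;K)$.

Put $w=S_\alpha v$, $f=d(u,w)$, $\ve=\delta+M\lambda^\sigma$ and
\[
X=d_{p,A}(w,v)+(\alpha E_\lambda(w))^{1/p}.
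\]
Let $\Phi_{\ge\lambda}$ be the part of $\Phi$ coming from $|x-y|\ge\lambda$. By convexity of $t^p$ and the triangle inequality,
\[
d^p(u(x),u(y))-d^p(w(x),w(y))\le p\,d^{p-1}(u(x),u(y))\,(f(x)+f(y)).
\]
We integrate against $k$ over the shells $2^{j-1}\lambda\le|x-y|<2^j\lambda$ and use H\"older's inequality on each. Since $\sigma(p-1)<sp$, this gives
\[
\alpha\big(\Phi_{\ge\lambda}(u)-\Phi_{\ge\lambda}(w)\big)\le C\lambda^{sp}\sum_{j\ge1}(2^j\lambda)^{-sp}\omega_u(2^j\lambda)^{p-1}\|f\|_{L^p(\Omega)}\le C\ve^{p-1}\|f\|_{L^p(\Omega)} .
\]
From $\F^{\alpha,v}(w)\le\F^{\alpha,v}(u)$, \eqref{eq:u} and $k\ge ck_0$ on $B_\lambda$ we conclude that
\begin{equation}\label{eq:X}
X^p\le C\ve^p+C\ve^{p-1}\|f\|_{L^p(\Omega)} .
\end{equation}

Next, take the $p$-th power of $f(x)\le f(y)+d(w(x),w(y))+d(u(x),u(y))$, average over $y\in A\cap B_\lambda(x)$, and integrate over $x\in\Omega$. By \eqref{eq:thick}, Lemma~\ref{lem:basic}(c) and \eqref{eq:u},
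\[
\|f\|_{L^p(\Omega)}\le C\big(\|f\|_{L^p(A)}+\omega_w(\lambda)+\omega_u(\lambda)\big)\le C(X+\ve).
\]
With \eqref{eq:X} and Young's inequality we get $X\le C\ve$, and then $\|f\|_{L^p(\Omega)}\le C\ve$. This proves the first estimate in \eqref{eq:rates}. If $\sigma>s$, then $u=w^0$ and $E_\lambda(w)+E_\lambda(w^0)\le C\lambda^{-sp}\ve^p$. The second estimate follows from Lemma~\ref{lem:basic}(d) with $r=\lambda$. \qed

\begin{remark}
For $\sigma>s$ this proof uses no property of $K$ beyond the triangle inequality. In this range \eqref{eq:rates} therefore holds for every minimizer of \eqref{eq:F} with values in any separable metric space. This includes the non-convex targets of \cite{CMS}, such as the circle.
\end{remark}

\subsection{Converse and saturation}

Let $D=\emptyset$ and $w_\lambda:=S_{\lambda^{sp}}w^0$. One direction of the converse statement is \eqref{eq:rates} with $\delta=0$. For the other, let $N$ denote constants that may depend on $w^0$ but not on $\lambda$ or $\eta$.

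Comparison with a constant map gives $d_p(w_\lambda,w^0)^p+\lambda^{sp}\Phi(w_\lambda)\le N$. So the hypothesis implies $d_p(w_\lambda,w^0)\le N\lambda^\sigma$ for all $\lambda\le1$, and we have $\Phi(w_\lambda)\le N$ for $1/2<\lambda\le1$. By \eqref{eq:exponents} the number $\nu:=1-(\sigma-s)p$ is positive. For $\lambda\le1/2$, inequality \eqref{eq:slope} with $u=w_{2\lambda}$ yields
\[
\Phi(w_\lambda)-\Phi(w_{2\lambda})\le N\lambda^{(\sigma-s)p}\le N\lambda^{-\nu}.
\]
Summing over dyadic scales gives $\Phi(w_\lambda)\le N\lambda^{-\nu}$, that is, $\lambda^{s+1/p}\Phi(w_\lambda)^{1/p}\le N\lambda^\sigma$. For $w_\lambda$ we also have $\lambda^{sp'}\Lambda=d_p(w_\lambda,w^0)\le N\lambda^\sigma$.

Apply \eqref{eq:decay} to $w_\lambda$ with $r=\lambda\le r_0$, and replace $\omega_{w_\lambda}$ by $\omega_{w^0}$ using Lemma~\ref{lem:basic}(c). We find
\[
\omega_{w^0}(\eta\lambda)\le C\eta\,\omega_{w^0}(\kappa\lambda)+\eta^{-1/(p-1)}N\lambda^\sigma\qquad\text{for all }0<\eta\le1,\ 0<\lambda\le r_0 .
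\]
Lemma~\ref{lem:iter} gives $[w^0]_\sigma<\infty$.

The saturation hypothesis says that $\Lambda\to0$ along a sequence $\alpha\to0$. Along this sequence $S_\alpha w^0\to w^0$ for $d_p$, and \eqref{eq:slope} with a constant $u$ gives $\Phi(S_\alpha w^0)\to0$. Hence $\Phi(w^0)=0$, and $w^0$ is constant by Lemma~\ref{lem:basic}(a). \qed

\section{Examples}\label{sec:ex}

In this section $K$ contains a geodesic line, which we identify with $\R$. In $\SPD$, with either metric, the isotropic tensors form such a line. By Theorem~\ref{thm:main}, real-valued data have real-valued minimizers. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

\subsection{The stability exponent}

\begin{proposition}
Fix any $\Omega,D,p,s,l,\rho$ as in Assumption~\ref{ass} and any $\alpha>0$. For no $\theta'>\theta$ is the map $S_\alpha:L^p(\Omega;K)\to L^p(\Omega;K)$ H\"older continuous of order $\theta'$ on bounded sets. In particular, it is Lipschitz on bounded sets if and only if $p=2$.
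\end{proposition}

\begin{proof}
Let $\phi$ be a $1$-periodic step function on $\R$, and let $\bar\phi$ be the unique minimizer of $\psi(t)=\int_0^1|t-\phi|^p$. We claim that $w_j=S_\alpha v_j\to\bar\phi$ in $L^p(\Omega)$ for $v_j(x)=\phi(jx_1)$.

Indeed, $|w_j|\le\|\phi\|_\infty$ and $\F^{\alpha,v_j}(w_j)\le\F^{\alpha,v_j}(\bar\phi)$. By the compact embedding of $W^{s,p}(\Omega)$ into $L^p(\Omega)$, every subsequence has a further subsequence converging in $L^p$ to some $w$. The indicator functions of the finitely many level sets of $v_j$ converge weakly-$*$ to their mean values over a period. Passing to the limit gives
\[
\int_A\psi(w)\dd x+\alpha\Phi(w)\le|A|\,\psi(\bar\phi).
\]
So $w=\bar\phi$ on $A$ and $\Phi(w)=0$, which proves the claim. Moreover $\|v_j\|_{L^p(\Omega)}^p\to|\Omega|\int_0^1|\phi|^p$. If $S_\alpha$ were H\"older of order $\theta'$ on bounded sets, then $\phi\mapsto\bar\phi$ would therefore be so on sets of step functions that are bounded in $L^p(0,1)$.

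For small $\ve>0$ define $\mu\in(0,1)$ by
\[
\frac\mu2\big((1+\ve)^{p-1}-(1-\ve)^{p-1}\big)=(1-\mu)\ve^{p-1},\qquad\text{so that}\qquad\frac\mu{1-\mu}\asymp\ve^{p-2}.
\]
Divide $(0,1)$ into intervals of lengths $\mu/2$, $\mu/2$, $1-\mu$. On them let $\phi_0$ take the values $1,-1,0$, and let $\phi_1$ take the values $1,-1,2\ve$. Then $\bar\phi_0=0$ by symmetry and $\bar\phi_1=\ve$ by the choice of $\mu$.

If $p\le2$, then $\|\phi_0-\phi_1\|_{L^p}=2\ve(1-\mu)^{1/p}\asymp\ve^{2/p}$. This forces $\theta'\le p/2$.

If $p>2$, consider $\mu^{-1/p}\phi_0$ and $\mu^{-1/p}(\phi_1-2\ve)$. The first has norm one, and their distance is $2\ve$. The associated minimizers differ by $\mu^{-1/p}\ve\asymp\ve^{2/p}$. This forces $\theta'\le2/p$.
\end{proof}

\subsection{The regularity exponent}

For $sp'>1$, estimate \eqref{eq:regularity} reaches the end of the scale $0<\sigma\le1$. For $sp'<1$ we adapt the power function example of \cite[Remark 1.4]{DKLN}.

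\begin{proposition}
Let $D=\emptyset$, $\alpha>0$ and $sp'<\sigma\le1$. Then $[S_\alpha v]_\sigma=\infty$ for some $v\in L^p(\Omega;K)$.
\end{proposition}

\begin{proof}
We may assume $0\in\Omega$. Choose $\sigma_1\in(sp',\sigma)$ with $\sigma_1\ne n/p$, and let $u(x)=|x|^{\sigma_1-n/p}$. Since $0<\sigma_1<1$, scaling gives $\|u(\cdot+h)-u\|_{L^p(\R^n)}\asymp|h|^{\sigma_1}$, and $\omega_u(r)\asymp r^{\sigma_1}$ for small $r$. Thus $u\in W^{s,p}(\Omega)$ and $[u]_\sigma=\infty$. With $J(t)=|t|^{p-2}t$ put
\[
F(x)=2\int_\Omega J(u(x)-u(y))\,k(x-y)\dd y .
\]
As $\sigma_1(p-1)>sp$, Minkowski's inequality shows that the integral converges absolutely almost everywhere and that $F\in L^{p'}(\Omega)$. Hence $v=u+J^{-1}(\alpha F)$ lies in $L^p(\Omega)$. The identity $J(u-v)+\alpha F=0$ is the Euler--Lagrange equation of the convex functional $\F^{\alpha,v}$ on $W^{s,p}(\Omega)$. So $u=S_\alpha v$.
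\end{proof}

\subsection{The convergence rate}

No reconstruction method improves the order of \eqref{eq:opt}.

\begin{proposition}
Let $s<\sigma\le1$ and let $\delta/M>0$ be sufficiently small. For every map $S:L^p(\Omega;K)\to W^{s,p}(\Omega;K)$ there are $w^0$ and $v$ with $[w^0]_\sigma\le M$, $d_p(v,w^0)\le\delta$ and $d_{s,p}(Sv,w^0)\ge cM^{s/\sigma}\delta^{1-s/\sigma}$.
\end{proposition}

\begin{proof}
Let $\lambda=(\delta/M)^{1/\sigma}$, $v=0$ and $u_\pm(x)=\pm c_0\delta\sin(x_1/\lambda)$. Then $\omega_{u_\pm}(r)\le Cc_0\delta\min\{1,r/\lambda\}$. For a small constant $c_0$ we thus have $[u_\pm]_\sigma\le M$ and $d_p(v,u_\pm)\le\delta$. In the definition of $\Delta$ take the projection onto the line as $\varphi$, and integrate only over $x$ in a fixed ball compactly contained in $\Omega$ and over $|x-y|<\lambda$. For small $\lambda$, rescaling gives $\Delta(u_+,u_-)\ge c\delta\lambda^{-s}$. By the triangle inequality one of $u_+$ and $u_-$ can serve as $w^0$.
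\end{proof}

\subsection{Conclusion}

Regularization with metric double integrals is well-posed in the strong topology for every separable Hadamard target, and so for both standard metrics on diffusion tensors, without any bound on the tensors. The H\"older exponent in $L^p$, the smoothness of minimizers up to first order for $sp'\ne1$, and the denoising rate \eqref{eq:opt} are optimal. We have not decided whether \eqref{eq:regularity} holds for $\sigma=sp'=1$, nor whether the exponent $\theta_\sigma$ for the strong metric is optimal. For inpainting of a fixed open hole we have proved stability estimates and strong convergence, but no convergence rate.

\end{document}
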